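# Analyticity and Complexity of Strongly Stable Solution Paths of Semidefinite and Lorentz Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how a strongly stable solution of a complementarity problem over a product of semidefinite and Lorentz cones moves when the data are analytic and depend on one parameter. Neither monotonicity nor strict complementarity is assumed. The solution path is piecewise analytic up to and including its breakpoints, and the first derivative that jumps at a breakpoint always has odd order. For affine problems in $n\times n$ matrices, the largest possible number of breakpoints is $2^{\Theta(n^2)}$, whereas an affine problem on one Lorentz cone has at most four. The lower bound holds for nondegenerate linear semidefinite programs and for strongly convex quadratic ones; it uses doubly exponentially small coefficients. For one semidefinite cone, we also show that each Taylor coefficient of the path is found by solving an affine complementarity problem, and that the central path at a strongly stable solution is analytic in the square root of the barrier parameter.

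## 1 Introduction

Robinson's strong regularity [23], also called strong stability, is the standard condition under which a solution of a complementarity problem (CP) is a locally unique and Lipschitz continuous function of the data. Over a polyhedral cone it gives much more. The solution function is assembled from finitely many pieces, each as smooth as the data; see Pang and Ralph [20]. For an affine problem on the orthant $\Re^n_+$, a line of right-hand sides meets at most $2^n$ pieces, and Murty [18] showed that this number can be attained.

Pang, Sun, and Sun [21] carried the first-order part of this theory to the semidefinite and Lorentz cones, whose projectors are not piecewise smooth. They characterized strong stability, proved that the solution function is semismooth, and computed its directional derivative from an affine CP on the critical cone. More recently, Ma and Sun [14] showed that strong stability over these cones is equivalent to the Aubin property. These results leave open how much of the polyhedral structure survives beyond first order.

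We answer this question for one-parameter families. For a continuous path of strongly stable solutions on a compact interval, with analytic data, we prove the following.

- **The pieces are analytic.** Over any product of semidefinite and Lorentz cones, the path has a convergent power series on each side of every point. Where the two series differ, they first differ at an odd order (Theorem 7).
- **There can be $2^{\Theta(n^2)}$ pieces.** An affine problem with semidefinite blocks of total order $n$ has at most $6(n+1)(n+2)3^{n^2}$ breakpoints (Theorem 11). For $n=4m+2$ there are convex problems with at least $2^{m^2}$ (Theorem 12).

The second result is a sharp departure from the polyhedral theory. A matrix of order $n$ has only $n$ eigenvalues that can become active or inactive, yet the exponent is quadratic in $n$. The same construction gives spectrahedra of order $4m$ with $2^{m^2}$ vertices (Corollary 13).

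For one semidefinite cone we also compute all the Taylor coefficients of the path (Proposition 9). With analytic data, and with free variables allowed, we prove that the central path at a strongly stable solution is analytic in $\sqrt\mu$ (Theorem 10).

### Earlier work on solution paths

Parametric semidefinite programs (SDPs) were studied by Goldfarb and Scheinberg [9]. Hauenstein, Mohammad-Nezhad, Tang, and Terlaky [11] proved that the transition points of a linearly parametrized SDP are finite in number. Bellon, Henrion, Kungurtsev, and Mareček [2] classified the local behavior of solution trajectories. Under strict complementarity, a strongly stable path is analytic by the classical implicit function theorem. Without it, general subanalytic geometry gives only an expansion in fractional powers. Second-order directional derivatives of the semidefinite projector were obtained in [27].

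The exponential lower bounds that we know of, such as [18, 15], are polyhedral. On the algebraic side, degrees of size $2^{\Theta(n^2)}$ occur in semidefinite programming [19, 7]. Those degrees count complex solutions without regard to positive semidefiniteness, so they do not bound the number of breakpoints from below.

The central path of a monotone linear CP on the orthant is analytic in $\sqrt\mu$ [24]. In the semidefinite case, analyticity in $\mu$ is known under strict complementarity [10, 22], and analyticity in $\mu^{1/4}$ is known for a special class of degenerate linear SDPs [4]. For a general linear SDP, one has analyticity in $\mu^{1/\rho}$ for some integer $\rho$ depending on the problem [1, 17].

Two of our ideas come from elsewhere. The argument that excludes fractional powers adapts the inverse mapping theorem of Fukui, Kurdyka, and Paunescu [8] to one-sided curves. The lower bound extracts quadratically many scalar products from one matrix product by scaling away the unwanted terms, as in Strassen's degeneration of matrix multiplication [25]. We arrange these products in a sequence and have a strongly stable convex program evaluate them.

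## 2 The Parametric CP

We first fix the setting and recall the basic consequence of strong stability. Let $\mathcal S^n$ be the space of symmetric matrices with the Frobenius inner product, and let $\mathcal S^n_+$ be its positive semidefinite cone. A Lorentz cone is a set $\{(v,s):\|v\|\le s\}$. Throughout,
$$K=\Re^l\times K_0,\qquad K^*=\{0\}\times K_0,$$
where $K_0$ is a finite product of semidefinite and Lorentz cones. The free variables allow us to treat Karush-Kuhn-Tucker (KKT) systems.

The parametric CP is
$$K\ni x\ \perp\ F(x,p)\in K^*. \tag{1}$$
Let $\Pi$ be the Euclidean projector onto $K$. The normal map of (1) is
$$\Phi(z,p)\equiv F(\Pi(z),p)+z-\Pi(z).$$
Its zeros correspond to the solutions of (1) through $z=x-F(x,p)$ and $x=\Pi(z)$.

**Definition 1** A solution $x^*$ of (1) at $p^*$ is *strongly stable* if $\Phi(\cdot,p^*)$ is a Lipschitz homeomorphism, with Lipschitz inverse, near $z^*\equiv x^*-F(x^*,p^*)$.

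For continuously differentiable $F$, this is equivalent to Robinson's strong regularity, and it depends on $F$ only through $F(x^*,p^*)$ and $J_xF(x^*,p^*)$ [23, 6]. For the KKT system of a linear SDP, it is equivalent to primal and dual nondegeneracy [3]. The next result is standard; see [23, 6, 21].

**Proposition 2** Let $F$ be continuously differentiable near $(x^*,p^*)$, and let $x^*$ be strongly stable. There are a closed ball $\mathcal Z$ centered at $z^*$ and positive constants $c$ and $C$ such that, for all $p$ near $p^*$,
$$c\,\|z-z'\|\le\|\Phi(z,p)-\Phi(z',p)\|\le C\,\|z-z'\|,\qquad \forall\, z,z'\in\mathcal Z. \tag{2}$$
Moreover, $\Phi(\cdot,p)$ has a zero $z(p)$ in the interior of $\mathcal Z$. This zero is Lipschitz continuous in $p$, and $\Pi(z(p))$ is a strongly stable solution of (1).

We write $t$ for a scalar parameter. A function is *right analytic* at $t_0$ if, for small $t-t_0\ge0$, it equals a convergent power series in $t-t_0$. Left analyticity is defined in the same way. The *order* of a series is its smallest exponent with a nonzero coefficient, and is $\infty$ for the zero series.

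**Definition 3** A *strongly stable path* is a continuous function $x(\cdot)$ on a compact interval $I$ such that $x(t)$ is a strongly stable solution of (1) at every $t\in I$. A *breakpoint* is an interior point of $I$ at which $x(\cdot)$ is not analytic.

## 3 An Implicit Function Theorem along Curves

We use globally subanalytic functions. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. It is closed under composition and under taking unique solutions of equations. A bounded function of one variable in this class has, for small $t>0$, a convergent expansion in nonnegative powers of $t^{1/q}$ for some positive integer $q$ [5].

**Theorem 4** Let $\mathcal Z$ be a closed ball centered at $z^*$, and let $\Phi$ be a globally subanalytic map on $\mathcal Z\times[0,\varepsilon]$ with $\Phi(z^*,0)=0$. Assume that

(a) for $0<t\le\varepsilon$, the map $\Phi(\cdot,t)$ satisfies (2), with constants independent of $t$, and has a zero $z(t)\in\mathcal Z$;

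(b) $\Phi(P(t),t)$ is right analytic at $0$ for every polynomial curve $P$ with $P(0)=z^*$.

Then $z(\cdot)$, extended by $z(0)=z^*$, is right analytic at $0$.

**Proof.** We have $\|z(t)-z^*\|\le\|\Phi(z^*,t)\|/c\to0$. Thus $z(t)$ has a convergent expansion in powers of $t^{1/q}$ with constant term $z^*$.

Suppose that a noninteger exponent occurs, and let $\rho$ be the smallest one. The terms with exponent below $\rho$ form a polynomial $P$ with $P(0)=z^*$, and $\|z(t)-P(t)\|/t^\rho$ has a positive limit. By (2), the ratio $\|\Phi(P(t),t)\|/t^\rho$ stays between two positive constants. This contradicts (b), since the order of a power series is an integer or $\infty$. Q.E.D.

## 4 Projections along Analytic Curves

In this section we verify assumption (b) of Theorem 4 for the projector $\Pi$. We then compute its higher-order expansion for the semidefinite cone. We write $\lambda^\pm\equiv\max\{\pm\lambda,0\}$, and use the same notation for the positive and negative parts of a symmetric matrix.

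### 4.1 The two cones

**Lemma 5** Let $z(t)$ be analytic near $0$. Near $0$ there is a decomposition
$$z(t)=\xi(t)+\sum_i\lambda_i(t)\,e_i(t) \tag{3}$$
with analytic $\xi$, $\lambda_i$, and $e_i$, where $\xi(t)\in\Re^l\times\{0\}$ and the $e_i(t)\in K^*$ are orthonormal. Moreover,
$$\Pi(z(t))=\xi(t)+\sum_i\lambda_i^+(t)\,e_i(t), \tag{4}$$
and this curve is right analytic at $0$.

**Proof.** We construct (3) for each factor of $K_0$. For a semidefinite factor, Rellich's theorem [13, Chapter II] gives analytic eigenvalues and analytic orthonormal eigenvectors $v_i(t)$. Take $e_i=v_iv_i^T$.

For a Lorentz factor with component $(v(t),s(t))$, write $v(t)=\rho(t)\omega(t)$ with $\rho$ and $\omega$ analytic and $\|\omega\|=1$. If $v=t^k\tilde v$ with $\tilde v(0)\neq0$, take $\rho=t^k\|\tilde v\|$. If $v\equiv0$, take $\omega$ constant. Then use
$$\lambda_{1,2}=(s\pm\rho)/\sqrt2,\qquad e_{1,2}=(\pm\omega,1)/\sqrt2 .$$

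The right side of (4) lies in $K$. It is orthogonal to $\sum_i\lambda_i^-e_i\in K^*$, and the difference of these two vectors is $z$. This proves (4). Each $\lambda_i$ has a constant sign for small $t>0$, so each $\lambda_i^+$ is right analytic. Q.E.D.

We call the $\lambda_i$ the eigenvalues of $z$.

### 4.2 Higher-order derivatives for the semidefinite cone

Let $K=\mathcal S^n_+$, and fix $k\ge1$. Let $P(t)=U(t)\,\mathrm{diag}(\lambda_i(t))\,U(t)^T$ be an analytic curve, with $U(t)$ analytic and orthogonal. Choose coordinates so that $U(0)=I$.

Let $\beta$ be the set of indices $i$ for which $\lambda_i$ has order at least $k$. Let $\Lambda$ be the diagonal matrix with entries $\lim_{t\to0}\lambda_i(t)/t^k$ for $i\in\beta$. For $(i,j)\notin\beta\times\beta$, put
$$u_{ij}\equiv\lim_{t\downarrow0}\frac{\lambda_i^+(t)+\lambda_j^+(t)}{|\lambda_i(t)|+|\lambda_j(t)|}\in[0,1].$$

**Proposition 6** For every $H\in\mathcal S^n$, the limit
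$$D(H)\equiv\lim_{t\downarrow0}t^{-k}\left[\Pi(P(t)+t^kH)-\Pi(P(t))\right]$$
exists and is given by
$$D(H)_{ij}=u_{ij}H_{ij}\quad\text{for }(i,j)\notin\beta\times\beta,\qquad D(H)_{\beta\beta}=(\Lambda+H_{\beta\beta})^+-\Lambda^+. \tag{5}$$

**Proof.** The bracket is right analytic and is $O(t^k)$, so the limit exists. Let $A(t)$ be the difference quotient written in the basis $U(t)$, and let $B(t)\equiv A(t)-U(t)^THU(t)$. Their limits are $A=D(H)$ and $B=A-H$. The matrices
$$X(t)\equiv\mathrm{diag}(\lambda_i^+)+t^kA(t),\qquad Y(t)\equiv\mathrm{diag}(\lambda_i^-)+t^kB(t)$$
are positive semidefinite and have product zero. The $(i,j)$ entry of $XY+YX=0$ gives
$$(\lambda_i^++\lambda_j^+)B_{ij}(t)+(\lambda_i^-+\lambda_j^-)A_{ij}(t)=O(t^k).$$
Outside $\beta\times\beta$, we have $t^k=o(|\lambda_i|+|\lambda_j|)$. Hence $u_{ij}B_{ij}+(1-u_{ij})A_{ij}=0$, which is the first formula in (5).

In particular, for each $i\notin\beta$, either $B_{i\beta}=0$ or $A_{\beta i}=0$, according to the sign of $\lambda_i$. Dividing the $\beta\beta$ block of $XY=0$ by $t^{2k}$ therefore gives, in the limit,
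$$(\Lambda^++A_{\beta\beta})(\Lambda^-+B_{\beta\beta})=0.$$
Both factors are positive semidefinite, and their difference is $\Lambda+H_{\beta\beta}$. This proves the second formula. Q.E.D.

For constant $P$ and $k=1$, (5) is the known formula for the directional derivative of $\Pi$ [26, 21].

## 5 Analyticity of Solution Paths

We apply Theorem 4 first to the parametric CP and then to the central path.

### 5.1 Parametric paths

**Theorem 7** Let $x(\cdot)$ be a strongly stable path on $I$, and let $F$ be analytic near its graph.

(a) The path is right analytic and left analytic at every point of $I$, on each side contained in $I$. In particular, it has finitely many breakpoints.

(b) Let $t_0$ be an interior point of $I$. Let $\hat z$ be the analytic function that agrees with $z(t)\equiv x(t)-F(x(t),t)$ to the right of $t_0$. If no eigenvalue of $\hat z$ has finite odd order at $t_0$, then $x(\cdot)$ is analytic at $t_0$. Otherwise, let $\nu$ be the smallest such order. Then $x(\cdot)$ is of class $C^{\nu-1}$ near $t_0$, and its $\nu$th derivative has a nonzero jump at $t_0$.

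**Proof.** Translate the point under consideration to $0$. By continuity, $z(t)$ is the zero given by Proposition 2 for small $t$. Since $\Pi$ is semialgebraic, $\Phi$ is globally subanalytic on a small compact neighborhood of $(z(0),0)$. Proposition 2 and Lemma 5 give the two assumptions of Theorem 4. Hence $z$ is right analytic, and so is $x=\Pi(z)$ by Lemma 5. Replacing $t$ by $-t$ gives left analyticity. Compactness of $I$ completes (a).

For (b), decompose $\hat z$ as in (3). Let $\alpha$ index the eigenvalues that are positive for small $t>0$, and put
$$\hat x\equiv\xi+\sum_{i\in\alpha}\lambda_ie_i,\qquad \hat y\equiv\hat x-\hat z.$$
For small $t\ge0$, we have $\hat x(t)=x(t)$ and $F(\hat x(t),t)=\hat y(t)$. By analyticity, the second identity also holds for small $t<0$.

Let $\mathcal O$ index the eigenvalues of finite odd order. These are exactly the eigenvalues that change sign at $0$. For small $t<0$, therefore,
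$$\Pi(\hat z)-\hat x=\sum_{i\in\mathcal O}|\lambda_i|e_i,\qquad \mathrm{dist}(\hat x,K)^2+\mathrm{dist}(\hat y,K^*)^2=\sum_{i\in\mathcal O}\lambda_i^2. \tag{6}$$
We also have
$$\Phi(\hat z,t)=F(\Pi(\hat z),t)-F(\hat x,t)-(\Pi(\hat z)-\hat x).$$
If $\mathcal O$ is empty, this vanishes. Then $z=\hat z$ and $x=\hat x$ near $0$.

Otherwise, $\Phi(\hat z,t)=O(|t|^\nu)$. By (2) and (6), both $z-\hat z$ and $x-\hat x$ are $O(|t|^\nu)$. On the other hand, $x(t)\in K$ and $F(x(t),t)\in K^*$. Thus both distances in (6) are $O(\|x-\hat x\|)$, so $\|x-\hat x\|$ is at least a positive multiple of $|t|^\nu$ for small $t<0$. The left and right series of $x$ first differ at order $\nu$. Q.E.D.

For example, such a path is twice continuously differentiable near any interior point at which it is differentiable. The theorem also yields expansions for data of finite smoothness.

**Corollary 8** Let $F$ be of class $C^k$ near $(x^*,0)$, where $k\ge1$, and let $x^*$ be strongly stable at $t=0$. The local solution satisfies
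$$x(t)=x^*+tx_1+\dots+t^kx_k+o(t^k)\qquad\text{as }t\downarrow0$$
for some vectors $x_1,\dots,x_k$.

**Proof.** Replace $F$ by its Taylor polynomial of degree $k$ at $(x^*,0)$. Then $x^*$ remains strongly stable, and the new normal map has a right analytic zero $\tilde z(t)=z^*+O(t)$. The original normal map satisfies $\Phi(\tilde z(t),t)=o(t^k)$. By (2), $x(t)=\Pi(\tilde z(t))+o(t^k)$. Q.E.D.

Two examples show the role of the assumptions. First, uniqueness cannot replace strong stability. On $\mathcal S^2_+$, take
$$X=\begin{bmatrix}a&u\\u&v\end{bmatrix},\qquad F(X,t)=\begin{bmatrix}a-1&-t\\-t&v\end{bmatrix}.$$
For each $t$ there is exactly one solution. It is given by $a=1/(1-\lambda^4)$, $u=\lambda a$, and $v=\lambda^2a$, where $|\lambda|<1$ and $t=\lambda^3a$. Thus $u\sim t^{1/3}$.

Second, the theorem fails for general semialgebraic convex sets. The projection of $(t,0)$ onto $\{(a,b):b\ge|a|^{3/2}\}$ solves a strongly monotone problem, yet $b\sim t^{3/2}$. This set has a representation by Lorentz cones. Theorem 7 shows that no analytic reformulation over our cones, from which the projection is recovered linearly, can be strongly stable at $t=0$.

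### Calculation of the Taylor coefficients

Let $K=\mathcal S^n_+$ in Theorem 7. Write $z(t)=\sum_jZ_jt^j$ for small $t\ge0$, and let $L\equiv J_xF(x(0),0)$. Suppose that $P(t)\equiv\sum_{j<k}Z_jt^j$ is known. By (2) and Lemma 5, the limit
$$R\equiv\lim_{t\downarrow0}t^{-k}\Phi(P(t),t)$$
exists.

Use the notation of Subsection 4.2 for this $P$, and regard $\Lambda^\pm$ as $n\times n$ matrices supported on $\beta\times\beta$. Define the cone
$$\mathcal C\equiv\{S\in\mathcal S^n:\ S_{\beta\beta}\succeq0,\ S_{ij}=0\text{ whenever }u_{ij}=0\}.$$
Let $\mathcal M(S)$ have entries $(1/u_{ij}-1)S_{ij}$ where $u_{ij}>0$, and zero entries elsewhere, including on $\beta\times\beta$.

**Proposition 9** The affine CP
$$\mathcal C\ni S\ \perp\ (L+\mathcal M)(S)+R-L(\Lambda^+)+\Lambda^-\in\mathcal C^* \tag{7}$$
has a unique solution $S$, and $Z_k=(I-L)(S-\Lambda^+)-R$.

**Proof.** By Proposition 6,
$$\lim_{t\downarrow0}t^{-k}\Phi(P(t)+t^kH,t)=R+(L-I)D(H)+H.$$
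By (2), the right side is injective in $H$ and vanishes at $Z_k$.

Given $S$, put $A=S-\Lambda^+$, $B=R+L(A)$, and $H=A-B$. Then (7) is equivalent to the conditions
$$u_{ij}B_{ij}+(1-u_{ij})A_{ij}=0\quad\text{for }(i,j)\notin\beta\times\beta,$$
$$0\preceq(\Lambda^++A)_{\beta\beta}\ \perp\ (\Lambda^-+B)_{\beta\beta}\succeq0.$$
By (5), these say that $A=D(H)$. Since $H=(I-L)A-R$, this holds exactly when $H=Z_k$ and $S=\Lambda^++D(Z_k)$. Q.E.D.

For $k=1$, (7) is the affine CP on the critical cone found in [21].

### 5.2 The central path

Let $K=\Re^l\times\mathcal S^n_+$. Write $x=(\xi,X)$ and $F(x)=(f(x),Y(x))$, with no parameter. The central path equations are
$$f(x)=0,\qquad X\succ0,\qquad XY(x)=\mu I. \tag{8}$$

**Theorem 10** Let $F$ be analytic near a strongly stable solution $x^*=(\xi^*,X^*)$. There is a neighborhood of $x^*$ in which (8) has exactly one solution $x(\mu)$ for every small $\mu>0$. With $x(0)\equiv x^*$, the curve $\tau\mapsto x(\tau^2)$ is right analytic at $0$.

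If $X^*+Y(x^*)\succ0$, then $x(\mu)$ is right analytic at $0$. Otherwise, $\|x(\mu)-x^*\|/\sqrt\mu$ has a positive finite limit.

**Proof.** For $z=(\xi,Z)$ and $\tau\ge0$, define
$$\Pi_\tau(z)\equiv\left(\xi,\ \tfrac12\big[Z+(Z^2+4\tau^2I)^{1/2}\big]\right),\qquad \Phi_\tau(z)\equiv F(\Pi_\tau(z))+z-\Pi_\tau(z).$$
The map $\Phi_0$ is the normal map. For $\tau>0$, the zeros of $\Phi_\tau$ correspond to the solutions of (8) with $\mu=\tau^2$, through $x=\Pi_\tau(z)$ and $z=x-F(x)$.

The map $(z,\tau)\mapsto\Pi_\tau(z)$ is continuous and semialgebraic. If $\lambda(\tau)$ is analytic, then $(\lambda^2+4\tau^2)^{1/2}$ is right analytic: when $\lambda(0)=0$, it equals $\tau(4+(\lambda/\tau)^2)^{1/2}$. By Lemma 5, $\Pi_\tau(P(\tau))$ is right analytic for every analytic curve $P$. So assumption (b) of Theorem 4 holds.

To verify assumption (a), we bound the inverse of $J\Phi_\tau(z)$ for $(z,\tau)$ near $(z^*,0)$ with $\tau>0$. Work in an eigenbasis of $Z$. Let $x_i$ and $y_i=\tau^2/x_i$ be the eigenvalues of the matrix parts of $\Pi_\tau(z)$ and $\Pi_\tau(z)-z$. Put $W\equiv\mathrm{diag}(\tau/x_i)$.

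For a direction $h=(d\xi,H)$, differentiating $XY=\tau^2I$ gives $J\Pi_\tau(z)h=(d\xi,A)$, where
$$A+WAW=H,\qquad\text{that is,}\qquad A_{ij}=\frac{x_i+x_j}{x_i+x_j+y_i+y_j}\,H_{ij}. \tag{9}$$
In particular, $J\Phi_\tau(z)$ is uniformly bounded.

Let $\beta$ index the eigenvalues of $Z$ that tend to zero as $z\to z^*$. Let $\bar z$ be obtained from $z$ by setting these eigenvalues to zero. Put $V\equiv W_{\beta\beta}^{1/2}$ and $G\equiv VA_{\beta\beta}V$, and define
$$S_1\equiv V^{-1}G^+V^{-1},\quad T_1\equiv VG^-V,\quad S_2\equiv V^{-1}G^-V^{-1},\quad T_2\equiv VG^+V.$$
These matrices are positive semidefinite, and $S_1T_1=S_2T_2=0$. Hence $(S_i-T_i)^+=S_i$. By (9),
$$S_1-S_2=A_{\beta\beta},\qquad (S_1-T_1)-(S_2-T_2)=H_{\beta\beta}.$$

Let $h_1$ be $h$ with its $\beta\beta$ block replaced by $S_1-T_1$. Let $h_2$ have $\beta\beta$ block $S_2-T_2$ and be zero elsewhere. Then $h_1-h_2=h$, and (5) gives
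$$\Pi'(\bar z;h_1)-\Pi'(\bar z;h_2)=J\Pi_\tau(z)h+o(1)\|h\|$$
as $(z,\tau)\to(z^*,0)$. Indeed, the $\beta\beta$ blocks agree exactly. On the other entries, the denominators in (9) are bounded away from zero, so the coefficients in (5) and (9) differ by $o(1)$.

By the chain rule and (2),
$$c\|h\|\le\|\Phi_0'(\bar z;h_1)-\Phi_0'(\bar z;h_2)\|\le\|J\Phi_\tau(z)h\|+o(1)\|h\|.$$
Thus there are $r>0$ and $\kappa\ge1$ such that $J\Phi_\tau$ and its inverse have norm at most $\kappa$ on the open ball $\mathbb B(z^*,r)$, for all small $\tau>0$.

By the quantitative inverse function theorem [12], $\Phi_\tau$ has a $\kappa$-Lipschitz inverse branch $g_\tau$ on $\mathbb B(\Phi_\tau(z^*),r/\kappa)$ that sends $\Phi_\tau(z^*)$ to $z^*$. The image of $\mathbb B(z^*,r/\kappa^2)$ lies in the domain of this branch. By connectedness, $g_\tau\circ\Phi_\tau$ is the identity on $\mathbb B(z^*,r/\kappa^2)$. This proves (2) on a fixed ball. Since $\Phi_\tau(z^*)\to0$, the point $g_\tau(0)$ is a zero in that ball for small $\tau$. Theorem 4 now proves the first assertions.

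If $X^*+Y(x^*)\succ0$, then $Z^*$ is nonsingular, and $\Phi_\tau(z)$ is analytic in $(z,\tau^2)$. The analytic implicit function theorem applies.

Otherwise, suppose that the coefficient of $\tau$ in $x(\tau^2)$ vanishes. Then $X$ and $Y$ are within $O(\mu)$ of their limits, whose ranks sum to less than $n$. Hence $\det X\det Y=O(\mu^{n+1})$, contradicting $XY=\mu I$. Q.E.D.

In particular, the central path of a primal and dual nondegenerate linear SDP is analytic in $\sqrt\mu$.

## 6 The Number of Breakpoints

We now assume that $F$ is affine in $(x,t)$. We first bound the number of breakpoints from above, and then show that the exponent in the semidefinite bound has the right order.

### 6.1 Upper bounds

**Theorem 11** Let $F$ be affine in $(x,t)$, and let $x(\cdot)$ be a strongly stable path.

(a) If $K_0$ is a product of semidefinite cones of total order $n$, there are at most $6(n+1)(n+2)3^{n^2}$ breakpoints, for any number $l$ of free variables.

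(b) If $K$ is one Lorentz cone, there are at most four breakpoints.

**Proof.** Let $I=[a,b]$, and let $\Sigma$ be the set of all pairs $(x,t)$ with $t\in I$ that satisfy (1). The graph $\Gamma$ of the path is closed, and it is open in $\Sigma$ by Proposition 2. Hence every connected subset of $\Sigma$ that meets $\Gamma$ lies in $\Gamma$.

(a) Write $x=(\xi,X)$ and $F=(f,Y)$, with $X$ and $Y$ block diagonal of order $n$. On the affine set $\{f=0\}$, the map $(x,t)\mapsto(X,Y,t)$ is injective. Otherwise $\xi$ could be varied without changing $F$, and no solution would be isolated. Let $\mathcal E$ be the image of this map, which is an affine subspace.

For $r+s\le n$, consider the equations
$$(UU^T,VV^T,t)\in\mathcal E,\qquad U^TV=0,\qquad (t-a)(b-t)=\sigma^2,$$
with $U\in\Re^{n\times r}$ and $V\in\Re^{n\times s}$. They have degree at most two and involve at most $n^2+2$ variables. By Milnor's theorem [16], a real variety in $\Re^k$ defined by equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ components. Our variety therefore has at most $2\cdot3^{n^2+1}$ components.

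The variety maps continuously onto the part of $\Sigma$ where $\mathrm{rank}\,X\le r$ and $\mathrm{rank}\,Y\le s$. Each component maps into $\Gamma$ or misses it. Consequently,
$$\{t\in I:\ \mathrm{rank}\,X(t)\le r,\ \mathrm{rank}\,Y(t)\le s\}$$
is a union of at most $2\cdot3^{n^2+1}$ intervals.

There are $(n+1)(n+2)/2$ pairs $(r,s)$, so all these intervals together have at most $6(n+1)(n+2)3^{n^2}$ endpoints. Away from the endpoints, both ranks are locally constant. There no eigenvalue has finite positive order, and the path is analytic by Theorem 7(b).

(b) The subsets of $\Sigma$ defined by $x=0$ and by $F(x,t)=0$ are convex. Each of them either misses $\Gamma$ or is a line segment in $\Gamma$, possibly a point. The path is affine on these two segments. Away from them, $z(t)$ has one positive and one negative eigenvalue, so the path is analytic. Only the four endpoints can be breakpoints. Q.E.D.

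### 6.2 The lower bound

**Theorem 12** Let $m\ge1$.

(a) There is a linear SDP
$$\text{minimize }\langle Q,X\rangle\quad\text{subject to}\quad\mathcal AX=b^0+tb^1,\quad X\in\mathcal S^{4m-1}_+\times\mathcal S^2_+\times\Re_+, \tag{10}$$
whose KKT system has a unique and strongly stable solution for every $t\in[-1,1]$, and whose primal solution path has at least $2^{m^2}$ breakpoints.

(b) For every $n\ge4m+2$, there are a self-adjoint positive definite operator $L$ on $\mathcal S^n$ and matrices $Q^0$ and $Q^1$ such that the solution path of
$$\mathcal S^n_+\ni X\ \perp\ L(X)+Q^0+tQ^1\in\mathcal S^n_+$$
has at least $2^{m^2}$ breakpoints in $[-1,1]$.

The large block in (10) will approximately iterate the map $u\mapsto2u^2-1$ a total of $m^2$ times, starting from $t$. The two small blocks will take the positive part of the result.

**Proof.** *Step 1: a strongly stable base problem.* Write the three blocks of $X$ as
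$$X_1=\begin{bmatrix}A&B\\B^T&G\end{bmatrix},\qquad X_2=\begin{bmatrix}a&s\\s&w\end{bmatrix},\qquad x_3,$$
with $A\in\mathcal S^{2m-1}$ and $G\in\mathcal S^{2m}$. Denote the corresponding parts of the dual slack $Y$ by $Y_A,Y_B,Y_G$, by $y_a,y_s,y_w$, and by $y_3$. Over the cone in (10), consider
$$\text{minimize }\ \mathrm{tr}\,G+w\quad\text{subject to}\quad A=I,\quad B=0,\quad a=1,\quad x_3-s=0. \tag{11}$$

Perturb the cost and the right-hand side slightly. The primal equations then prescribe $A$, $B$, $a$, and $v\equiv x_3-s$, with values near $I$, $0$, $1$, and $0$. The dual equations prescribe $Y_G$, $y_w$, and $\theta\equiv y_3+2y_s$, with values near $I$, $1$, and $0$. They also determine the multipliers linearly from $Y$ and the cost.

Since $A\succ0$ and $Y_G\succ0$, complementarity of the first block is equivalent to
$$G=B^TA^{-1}B,\qquad Y_B=-A^{-1}BY_G,\qquad Y_A=A^{-1}BY_GB^TA^{-1}. \tag{12}$$
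These formulas also make both matrices positive semidefinite. The same formulas hold for the second block, so $y_s=-sy_w/a$. What remains is the scalar problem
$$0\le x_3\ \perp\ y_3=\theta+2(y_w/a)(x_3-v)\ge0. \tag{13}$$
Its slope is positive. Thus the KKT solution is unique and Lipschitz continuous in the perturbation, and the KKT solution of (11) is strongly stable.

*Step 2: many products in one Gram matrix.* Label the rows of $B$ by $2,\dots,2m$ and its columns by $p_1,\dots,p_m,q_1,\dots,q_m$. Given numbers $b_{ij}$ for $1\le i,j\le m$, set
$$B_{i+j,\,p_i}=B_{i+j,\,q_j}=b_{ij},$$
and set all other entries to zero. No position is assigned twice. With the convention that $b_{ij}=0$ outside the index range,
$$(B^TB)_{p_iq_j}=b_{ij}^2+\sum_{d\ne0}b_{i,j+d}\,b_{i+d,j}. \tag{14}$$

Let $M\equiv m^2$, and number the pairs $(i,j)$ by $k=1,\dots,M$ so that $i-j$ is nondecreasing. If $(i,j)$ has number $k$, write $b_k$ for $b_{ij}$ and $G_k$ for $G_{p_iq_j}$.

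The two factors of a cross term in (14) have index differences $i-j-d$ and $i-j+d$. One of these exceeds $i-j$. Hence *every cross term in (14) has a factor whose number exceeds $k$.*

*Step 3: the program.* For small $\eta>0$, let $\delta_k\equiv\eta^{3^k}$, so that $\delta_{k+1}=\delta_k^3$. In (11), replace the constraint $B=0$ by the requirement that $B$ be the matrix of Step 2 with
$$b_1=\delta_1t,\qquad b_{k+1}=2\delta_kG_k-\delta_{k+1}\quad(1\le k<M). \tag{15}$$
Replace the constraint $x_3-s=0$ by
$$x_3-s=v\equiv2\delta_MG_M-\delta_{M+1}.$$
This is a linear SDP of the form (10).

As $\eta\to0$, its data tend to those of (11), uniformly for $t\in[-1,1]$. Apply Proposition 2 with the data as the parameter. For small $\eta$, the program has a strongly stable KKT solution near that of (11), continuous in $t$. It is the only KKT solution, because the KKT set is convex.

The new constraints change the dual equations only in the block $Y_G$, which remains positive definite. So (12) and (13) hold with $A=I$, $a=y_w=1$, and $\theta=0$. They give
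$$G=B^TB,\qquad x_3=v^+,\qquad y_3=2v^-. \tag{16}$$

*Step 4: the oscillation.* Substitute $G=B^TB$ into (15). The result is a fixed-point equation for $(b_1,\dots,b_M)$. For small $\eta$ its right side has Lipschitz constant less than one on the unit ball, so it has at most one solution there. The solution of the SDP lies in that ball.

Put $u_k\equiv b_k/\delta_k$ and $u_{M+1}\equiv v/\delta_{M+1}$. By (14), the equations become
$$u_1=t,\qquad u_{k+1}=2u_k^2-1+2\sum_{(g,h)}\frac{\delta_g\delta_h}{\delta_k^2}\,u_gu_h\quad(1\le k\le M), \tag{17}$$
where $(g,h)$ runs over the cross terms for $k$. By Step 2, $\max\{g,h\}>k$. Each coefficient $\delta_g\delta_h/\delta_k^2$ is therefore a positive integer power of $\eta$.

At $\eta=0$, the system (17) has a triangular Jacobian with unit diagonal. Its last component is the Chebyshev polynomial
$$u_{M+1}(t)=T_{2^M}(t)=\cos(2^M\arccos t).$$
By the implicit function theorem and compactness, (17) has for small $\eta$ a solution that converges to this one in $C^1[-1,1]$ as $\eta\to0$. The corresponding vector $(\delta_ku_k)_{k\le M}$ lies in the unit ball, so it is the one produced by the SDP.

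Fix a sufficiently small $\eta$. Then $v(t_j)$ has the sign $(-1)^j$ at the points
$$t_j\equiv\cos(j\pi/2^M),\qquad j=0,\dots,2^M.$$
By (16), we have $x_3(t_j)>0$ for even $j$ and $y_3(t_j)>0$ for odd $j$. On each of the $2^M$ open intervals between consecutive points, $x_3$ vanishes identically near one end and is positive near the other. It cannot be analytic on that whole interval. This proves (a).

*Step 5: a positive definite operator.* For $\varepsilon>0$, perturb the KKT system of (10) to
$$\mathcal AX-b^0-tb^1+\varepsilon y=0,\qquad 0\preceq X\ \perp\ Q-\mathcal A^*y+\varepsilon X\succeq0.$$
This problem is strongly monotone, so it has a unique solution for every $t$, continuous in $t$. Apply Proposition 2 at each of the finitely many $t_j$, with parameter $\varepsilon$. For small $\varepsilon$, we still have $x_3(t_j)>0$ for even $j$ and $y_3(t_j)>0$ for odd $j$. Hence there are still at least $2^M$ breakpoints.

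Eliminating $y$ gives a linear CP with
$$L=\varepsilon I+\varepsilon^{-1}\mathcal A^*\mathcal A,\qquad Q^0=Q-\varepsilon^{-1}\mathcal A^*b^0,\qquad Q^1=-\varepsilon^{-1}\mathcal A^*b^1.$$
Embed the three blocks diagonally in $\mathcal S^n$, padding with zeros, and let $\mathcal A$ ignore all other entries. Then $L$ is self-adjoint and positive definite on $\mathcal S^n$. The block diagonal solution solves the CP on $\mathcal S^n_+$, and it is the only solution. This proves (b). Q.E.D.

The problem in (b) is strongly monotone, so its path is strongly stable. Theorems 11 and 12 together show that the largest number of breakpoints is $2^{\Theta(n^2)}$.

The construction has a geometric consequence. A *spectrahedron of order $n$* is the solution set of an $n\times n$ linear matrix inequality. A *vertex* is a point whose normal cone has nonempty interior. Fawzi and Safey El Din [7] bounded the number of vertices by $2^{O(n^2)}$. That exponent also has the right order.

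**Corollary 13** For every $m\ge1$, there is a compact spectrahedron of order $4m$ with at least $2^{m^2}$ vertices.

**Proof.** Let $B(t,G)$ be the affine function defined by (15), and let $\Theta(t,G)\equiv G-B^TB$. In the hyperplane $\{(t,G):v=0\}$, impose
$$\begin{bmatrix}I&B\\B^T&G\end{bmatrix}\succeq0,\qquad \mathrm{tr}\,G\le1.$$
This set is a compact spectrahedron of order $4m$. Its first constraint is equivalent to $\Theta\succeq0$.

Along the smooth curve $(t,G(t))$ of Step 4, we have $\Theta=0$ and $\mathrm{tr}\,G<1$. For small $\eta$, the function $v(t)$ has $2^M$ simple zeros, by the $C^1$ convergence to $T_{2^M}$. Also, $J_G\Theta$ is close to the identity, so the kernel of $J\Theta$ is the tangent line to the curve. At a simple zero of $v$, this line is transversal to the hyperplane.

Near each such point, $\Theta$ is therefore a diffeomorphism from the hyperplane to $\mathcal S^{2m}$. It carries the spectrahedron locally onto $\mathcal S^{2m}_+$ and sends the point to the origin. The tangent cone is thus pointed, and the point is a vertex. Q.E.D.

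## 7 Conclusion

For analytic data and one parameter, strongly stable solutions of semidefinite and Lorentz CPs have the same local structure as in the polyhedral case. They consist of analytic pieces with no fractional powers, and adjacent pieces first differ at an odd order. The global structure is different: an affine problem in matrices of order $n$ can have $2^{\Theta(n^2)}$ pieces.

Several questions remain. We have not determined the constant in the exponent. Our examples have coefficients of exponential bit length, and we do not know whether $2^{\Omega(n^2)}$ breakpoints can occur with data of polynomial bit length. The recursion for the Taylor coefficients and the central path theorem were proved only for the semidefinite cone.

## References

[1] S. Basu and A. Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. *Advances in Applied Mathematics* 156 (2024).

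[2] A. Bellon, D. Henrion, V. Kungurtsev, and J. Mareček. Parametric semidefinite programming: geometry of the trajectory of solutions. *Mathematics of Operations Research* 50 (2025).

[3] Z.X. Chan and D. Sun. Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. *SIAM Journal on Optimization* 19 (2008) 370–396.

[4] J.X. da Cruz Neto, O.P. Ferreira, and R.D.C. Monteiro. Asymptotic behavior of the central path for a special class of degenerate SDP problems. *Mathematical Programming* 103 (2005) 487–514.

[5] L. van den Dries. A generalization of the Tarski-Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society* 15 (1986) 189–193.

[6] F. Facchinei and J.S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer-Verlag (New York 2003).

[7] H. Fawzi and M. Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 126–139.

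[8] T. Fukui, K. Kurdyka, and L. Paunescu. An inverse mapping theorem for arc-analytic homeomorphisms. *Banach Center Publications* 65 (2004) 49–56.

[9] D. Goldfarb and K. Scheinberg. On parametric semidefinite programming. *Applied Numerical Mathematics* 29 (1999) 361–377.

[10] M. Halická. Analyticity of the central path at the boundary point in semidefinite programming. *European Journal of Operational Research* 143 (2002) 311–324.

[11] J.D. Hauenstein, A. Mohammad-Nezhad, T. Tang, and T. Terlaky. On computing the nonlinearity interval in parametric semidefinite optimization. *Mathematics of Operations Research* 47 (2022) 2989–3009.

[12] F. John. On quasi-isometric mappings, I. *Communications on Pure and Applied Mathematics* 21 (1968) 77–110.

[13] T. Kato. *Perturbation Theory for Linear Operators*, second edition, Springer-Verlag (Berlin 1976).

[14] J. Ma and D. Sun. The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194.

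[15] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning* (2012).

[16] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society* 15 (1964) 275–280.

[17] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.

[18] K.G. Murty. Computational complexity of complementary pivot methods. *Mathematical Programming Study* 7 (1978) 61–73.

[19] J. Nie, K. Ranestad, and B. Sturmfels. The algebraic degree of semidefinite programming. *Mathematical Programming* 122 (2010) 379–405.

[20] J.S. Pang and D. Ralph. Piecewise smoothness, local invertibility, and parametric analysis of normal maps. *Mathematics of Operations Research* 21 (1996) 401–426.

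[21] J.S. Pang, D. Sun, and J. Sun. Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. *Mathematics of Operations Research* 28 (2003) 39–63.

[22] M. Preiß and J. Stoer. Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. *Mathematical Programming* 99 (2004) 499–520.

[23] S.M. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research* 5 (1980) 43–62.

[24] J. Stoer and M. Wechs. On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems. *Numerische Mathematik* 81 (1999) 631–645.

[25] V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik* 375/376 (1987) 406–443.

[26] D. Sun and J. Sun. Semismooth matrix-valued functions. *Mathematics of Operations Research* 27 (2002) 150–169.

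[27] L. Zhang, N. Zhang, and X. Xiao. On the second-order directional derivatives of singular values of matrices and symmetric matrix-valued functions. *Set-Valued and Variational Analysis* 21 (2013) 557–586.
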